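# Nested annealing: a short proof of convergence under slow cooling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested annealing is a recursive form of simulated annealing for cost functions on $n$ binary parameters that can be split repeatedly by fixing a few parameters. Rajasekaran and Reif stated that it reaches a global optimum in time $2^{O(s(n))}$, where $s(n)=cn^\sigma$ bounds the separator size. Their proof imports a convergence theorem for simulated annealing and needs every recursive call to converge. We give a self-contained proof by one short induction, in which only the last two recursive calls of one lucky run have to succeed. We assume slow cooling, which covers suitably scaled constant and logarithmic schedules. The algorithm then freezes with probability 1, in expected time $2^{O(s(n))}$, and it does so within time $2^{O(s(n))}$ except with probability $\exp(-2^{s(n)})$. Examples show that some assumption on the cooling is necessary, and that no fixed deadline can be guaranteed with probability exactly 1.

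## 1. Introduction

### 1.1. Simulated annealing and nested annealing

Simulated annealing (SA) [4] minimizes a function by random local changes. A change that raises the cost by $\delta>0$ is accepted with probability $e^{-\delta/T}$, and the temperature $T$ falls as the search proceeds.

Nested annealing (NA), due to Rajasekaran and Reif [10], combines SA with divide and conquer on separators [6]. The parameters are arranged in a tree of zones. Each zone runs SA on its own parameters, and whenever it moves, its children are annealed again. The main theorem of [10] (Theorem 3.1 there, with a second form in Theorem 5.1) bounds the time to reach a global optimum by $2^{O(s(n))}$.

### 1.2. Earlier analyses

The proof in [10] has two stages. It quotes a $2^{O(m)}$ bound for SA on $m$ parameters, citing among other sources Mitra, Romeo and Sangiovanni-Vincentelli [7]. It then multiplies these bounds along the tree, assuming that both children converge between any two moves of their parent.

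Rajasekaran gave an elementary convergence bound for SA [8, 9] and a simpler proof for NA [9]. We did not have the full texts of these papers and describe them from memory. The two stages remain, and the first follows a single shortest path to the optimum. On the $m$-cube a given path of length $m$ has probability at most $m^{-m}$, so this method loses a logarithm in the exponent.

The loss is avoided by counting all shortest paths. That argument is due to Droste, Jansen and Wegener [2], and Doerr [1, Theorem 5] made it into a general hitting time theorem. Substituting his theorem into [10] gives the shortest proof we can assemble from earlier work. It needs the hitting time theorem, an argument for multiplying dependent random times, and Markov's inequality. It also still has every child run until it has converged.

### 1.3. The idea of the proof

The children need not converge every time. While a zone walks towards its optimal values, the work of its children does not matter: they cannot alter the zone, and a lower bound on the acceptance probability holds whatever they do. They only have to succeed when the zone arrives. If each succeeds with probability $1/2$, this costs a factor of 4.

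So each call can be given a fixed allowance of steps. One inequality, which includes the path count of [1, 2], carries the success probability from the children to their parent. The run time is then a product of fixed numbers. The proof uses no separate theorem about SA, no random run times of subproblems, and no union bound over calls. The device of keeping a fallible recursion alive by repetition is familiar from Karger and Stein [3]. What we add is its use to merge the two stages of the analysis of NA.

Our statement differs from the wording of [10] in three respects.

1. Read literally, [10] promises freezing by a fixed deadline with probability 1. This is false. We prove freezing with probability 1, the expected time announced in the abstract of [10], and a tail bound stronger than that of its Theorem 5.1.
2. We state a condition on the temperatures, which [10] leaves open.
3. Separators consist of parameters, as they do in the proofs of [10], although its definitions also admit clauses.

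Section 5 shows that the theorem fails if any of these qualifications is simply dropped.

### 1.4. Definitions and notation

The cost $C:\{0,1\}^n\to\mathbb R$ is to be minimized. It is a sum of *clauses*, each involving some of the $n$ parameters. Let $\Delta$ be the largest change in $C$ that flipping one parameter can cause.

Consider a rooted tree, with at most two children per node, whose nodes are nonempty sets that partition the parameters. The nodes are called *zones*, and $V(Z)$ denotes the union of the zone $Z$ and its descendants. The tree is a *separator tree* if, for any siblings $Z_1$ and $Z_2$, no clause involves parameters of both $V(Z_1)$ and $V(Z_2)$. Let $s_d$ be the size of the largest zone at depth $d$.

Fix constants $c,\sigma>0$ and $0<\alpha<1$, and put $s(x)=cx^\sigma$. (The proof in [10] also relies on a power bound for $s$.) We call $C$ *$s(n)$-separable* if it comes with a separator tree in which $s_d\le s(\alpha^dn)$ for all $d$. Then

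$$D:=\sum_d s_d\le\frac{s(n)}{1-\alpha^\sigma}.\tag{1}$$

The form of $s$ is used only to get $D=O(s(n))$ and $\log n=O(s(n))$.

Such a tree arises by repeatedly removing at most $s(|U|)$ parameters from a set $U$, leaving two parts of size at most $\alpha|U|$ that share no clause. Leaves of constant size are covered by enlarging $c$, and an empty separator can be given any one parameter. For example, if each clause involves two parameters and these pairs form a planar graph, the planar separator theorem [5] gives $\sigma=1/2$.

### 1.5. Organization of this paper

Section 2 specifies the algorithm and its temperatures. Section 3 contains the whole proof of the main theorem. Section 4 derives the second form of the theorem, in which parents wait for their children. Section 5 gives the counterexamples.

## 2. Details of the algorithm

### 2.1. The algorithm

All calls work on one common configuration, and each has its own temperature $T$. A call on $Z$ changes only parameters of $V(Z)$. It *freezes* when, at the end of one of its steps, the configuration minimizes $C$ over $V(Z)$ with the other parameters held fixed. The algorithm is one call on the root, so it freezes at a global minimum.

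```
procedure NAnneal(Z);
  if Z is a leaf then minimize C over Z exhaustively else
  begin
    give the parameters of Z arbitrary initial values;
    repeat (* one step *)
      choose a parameter of Z uniformly at random;
      δ := the change in C that flipping it would cause;
      with probability min(1, exp(-δ/T)) do
      begin
        flip it;
        for each child Z' of Z do NAnneal(Z')
      end;
      update T
    until the call has frozen or has used up its allowance
  end;
```

The steps of a call on $Z$ are grouped into *rounds* of $|Z|+1$ steps. A call at depth $d\ge1$ has an *allowance* of $K^{s_d+1}$ rounds, for a constant $K$ chosen below. The root has no limit. These allowances make explicit the fixed time that [10, Section 3] grants to the children between two moves of a zone.

*Time* is the total number of steps in all calls, with a call on a leaf $Z$ counted as $2^{|Z|}$ steps. Each step needs $O(1)$ evaluations of $C$ and $O(n)$ other work.

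The test for freezing follows [10], but it can be omitted. A call may instead use its whole allowance and then restore the cheapest configuration it saw at the end of a step, while the root just records its best. Section 3 covers both versions, since it uses only that a child call which has frozen ends at a minimizer.

### 2.2. The temperatures

We call the cooling *slow* if there are constants $0<a\le1$ and $0\le\theta<1$ such that, throughout round $r=1,2,\dots$ of every call on a zone $Z$,

$$e^{-\Delta/T}\ \ge\ a\,r^{-\theta/(|Z|+1)}.\tag{2}$$

The left side is a lower bound on the probability of accepting any flip in any configuration. Fix an integer $K$ with

$$K^{1-\theta}\ge 4/a.\tag{3}$$

Condition (2) restricts the schedule and not the cost function. Both kinds of schedule mentioned in [10] have slow versions.

1. *Temperatures with a floor.* If $T\ge\Delta/b$ always, for a constant $b>0$, take $a=e^{-b}$ and $\theta=0$. This includes geometric cooling down to that floor.
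2. *Logarithmic cooling* [7]. Let $T_j=\gamma/\ln(j+j_0+1)$ for $j=0,1,\dots$, where $j_0\ge1$ is a constant and each $T_j$ is used for at least one step. Put $L=|Z|+1$ and suppose $\gamma\ge L\Delta/\theta$ with $0<\theta<1$. For instance, $\gamma=3\Delta|Z|$ and $\theta=2/3$ will do. In round $r$ we have $j+j_0+1\le rL+j_0\le r(j_0+2)^L$, so (2) holds with $a=1/(j_0+2)$.

## 3. Convergence of nested annealing

**Theorem 3.1.** *Let $C$ be $s(n)$-separable and let the cooling be slow. There is a constant $k=k(c,\sigma,\alpha,K)$ such that, for all initial values and every integer $\lambda\ge1$, NAnneal freezes within time $\lambda2^{ks(n)}$ with probability at least $1-\exp(-\lambda^{1-\theta})$.*

*In particular, it freezes with probability 1, its expected time is $2^{O(s(n))}$, and it freezes within time $2^{O(s(n))}$ with probability at least $1-\exp(-2^{s(n)})$.*

The theorem rests on one estimate for a single call.

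**Lemma 3.1.** *Let the cooling be slow and let $\lambda\ge1$ be an integer. Suppose a call on a non-leaf zone $Z$ of size $m$ is allowed at least $R=\lambda K^{m+1}$ rounds. Whatever happened before the call, the probability that it does not freeze within $R$ rounds is at most $\exp(-\lambda^{1-\theta})$.*

**Proof.** We use induction from the leaves upwards. Given any past, a call on a child of $Z$ ends at a minimizer with probability at least $1-1/e>1/2$. This is trivial for a leaf, and otherwise it is the induction hypothesis with $\lambda=1$.

Fix a configuration $y$ that minimizes $C$ over $V(Z)$, given the parameters outside $V(Z)$. For the analysis, let the call run all $R$ rounds even if it freezes earlier. By (2), every flip it proposes is accepted with probability at least $p=aR^{-\theta/(m+1)}$. Call a round *lucky* if the following three things happen.

- **(i)** Its first flip is accepted. (This ensures that the children are called even if $Z$ already agreed with $y$.) Let $h\le m$ be the number of parameters of $Z$ that now differ from $y$.
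- **(ii)** Its next $h$ steps flip these $h$ parameters, in any order.
- **(iii)** The child calls that follow the last of these $h+1$ flips end at minimizers.

A lucky round freezes the call. Indeed, after (ii) the zone $Z$ agrees with $y$. With $Z$ and the outside parameters fixed, $C$ is a sum of one function of $V(Z')$ for each child $Z'$. By (iii) each summand is minimized, so the cost is at most $C(y)$.

Child calls never change $Z$. So, given any past, a step taken when $i$ parameters of $Z$ differ from $y$ corrects one of them with probability at least $pi/m$. Hence, given (i) and $h$, event (ii) has probability at least $p^hh!/m^h\ge p^me^{-m}$, because $m^h/h!$ is one term of the series for $e^m$. Therefore, whatever happened before it, a round is lucky with probability at least

$$p\cdot p^me^{-m}\cdot\frac14\ \ge\ \Big(\frac p4\Big)^{m+1}=\Big(\frac a4\Big)^{m+1}R^{-\theta}\ \ge\ K^{-(1-\theta)(m+1)}R^{-\theta}=\frac{\lambda^{1-\theta}}R,$$

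where the last inequality is (3). The probability that none of the $R$ rounds is lucky is thus at most $(1-\lambda^{1-\theta}/R)^R\le\exp(-\lambda^{1-\theta})$. □

**Proof of Theorem 3.1.** We may assume that the root is not a leaf. By Lemma 3.1, it freezes within $\lambda K^{s_0+1}$ rounds with the stated probability. It remains to count the steps made during these rounds.

A call at depth $d\ge1$ makes at most $(s_d+1)K^{s_d+1}\le(2K)^{2s_d}$ steps of its own, and the root makes at most $\lambda(2K)^{2s_0}$. Each step calls each child at most once. Multiplying along the path from the root, no zone makes more than $\lambda(2K)^{2D}$ steps in all. There are at most $n$ zones, so by (1) the time is at most

$$\lambda\,n\,(2K)^{2D}\le\lambda\,2^{ks(n)}$$

for a suitable $k$. The three final claims follow, in turn, by letting $\lambda\to\infty$, by summing the tail bound over $\lambda$, and by taking $\lambda=\lceil2^{s(n)/(1-\theta)}\rceil$. □

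## 4. The divide and conquer form

In Section 5 of [10], a zone waits until its children have converged, however long this takes. The same lemma covers that version.

**Theorem 4.1.** *Let $C$ be $s(n)$-separable and let the cooling be slow. Remove the allowances, so that every call runs until it freezes. Then NAnneal freezes with probability 1, in expected time $2^{O(s(n))}$. Moreover, there is a constant $k$ such that, for every $\beta\ge1$, it freezes within time $2^{k\beta s(n)}$ with probability at least $1-n^{-\beta}$.*

**Proof.** If calls on the children of $Z$ end at minimizers with probability 1, the proof of Lemma 3.1 applies to $Z$ unchanged. Letting $\lambda\to\infty$ shows that calls on $Z$ do so too. By induction, the lemma holds for every non-leaf zone.

Put $A=\sum_{\lambda\ge0}\exp(-\lambda^{1-\theta})$, a finite constant. Summing the bound of the lemma shows that, given any past, a call at depth $d$ makes in expectation at most $A(s_d+1)K^{s_d+1}\le(2AK)^{2s_d}$ steps of its own. This bound also holds for leaves.

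Let $N_Z$ be the total number of steps made by a zone $Z$ at depth $d\ge1$, and let $P$ be its parent. There are at most $N_P$ calls on $Z$, and whether the $i$th of them takes place is decided before it starts. Hence $\mathbb E N_Z\le(2AK)^{2s_d}\,\mathbb E N_P$, and the expected time is at most $n(2AK)^{2D}$.

By Markov's inequality, the time exceeds $\big(n^2(2AK)^{2D}\big)^\beta$ with probability at most $n^{-\beta}$. Now apply (1). □

Algorithm DC of [10] solves the children for every proposed configuration of $Z$, so that the costs compared are minima over $V(Z)\setminus Z$. The same proof applies, with one extra step per call for the initial configuration. Indeed, two functions that differ everywhere by at most $\Delta$ have minima that differ by at most $\Delta$, so (2) still bounds the acceptance probability.

## 5. Limitations and conclusions

We now justify the three qualifications of Section 1.3. In the first two examples the root is not a leaf, and it contains the parameters $x_1$ and $x_2$.

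*Case 1: a fixed deadline.* Let $C=x_1+\dots+x_n$, and start with $x_2=1$. If the root has $m$ parameters, then with probability $m^{-t}>0$ its first $t$ steps all choose $x_1$. In that event $x_2$ is still 1 and the algorithm has not frozen. This holds for every $t$ and every schedule, so no deadline is met with probability exactly 1.

*Case 2: unrestricted cooling.* Let $C=2x_1+2x_2-3x_1x_2+x_3+\dots+x_n$, and start with $x_1=x_2=1$. The minimum requires $x_1=x_2=0$, but flipping either parameter raises the cost by 1. Suppose the root uses temperature $2^{-t}$ at step $t$. Then neither parameter is ever flipped with probability at least $\prod_{t\ge1}(1-e^{-2^t})>0$. So some condition on the temperatures is needed, although we do not claim that (2) is the weakest one.

*Case 3: clauses as separators.* In [10], separability is first defined on the graph that joins each clause to its parameters. If clauses have bounded size, a clause in a separator can be replaced by its parameters, at the price of a constant factor. For long clauses this fails. The single clause $C=-\prod_i[x_i=z_i]$ has a star as its graph, and one vertex separates a star. Yet for a uniformly random $z$, any method that learns about $z$ only by evaluating $C$ needs $\Omega(2^n)$ evaluations on average to find the minimum.

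In conclusion, with separators made of parameters and with slow cooling, the $2^{O(s(n))}$ bound needs very little from annealing. The proof uses only that proposals are uniform and that acceptance is not too unlikely. Equilibrium and mixing play no part, and each zone needs just one lucky round.
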